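\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gP}{\nabla\Phi}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\allowdisplaybreaks

\title{\bf A H\"older Barrier for Bregman Forward-Backward-Forward Algorithms with Fej\'er-Type Stepsizes:\\ The Sharp Exponent $2/p-1$ in $L^p$, $1<p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Liu recently stated that, under a growth condition, a self-adaptive Bregman forward-backward-forward algorithm solves quasimonotone variational inequalities in reflexive Banach spaces when the operator is only uniformly continuous. We study how much continuity such an algorithm needs. We allow any strongly convex kernel whose gradient is uniformly continuous on bounded sets. We also allow any continuous stepsize rule that lies between a multiple of their norm quotient and a fixed fraction of the quotient given by the Bregman--Fej\'er inequality. Suppose that the space has Rademacher type index $p<2$. For every such kernel and rule, all averaging parameters and every $0<\nu<2/p-1$, we construct a $\nu$-H\"older pseudomonotone problem with linear growth at its unique solution, and initial points from which the iterates converge to a non-solution. In $L^p$, $1<p<2$, the squared norm and a rule based on the Bregman distance give strong convergence for all uniformly continuous $\nu$-H\"older operators with $\nu>2/p-1$, under growth at a Minty solution. Thus $2/p-1$ is the exact threshold for this class of algorithms in infinite-dimensional $L^p$; the endpoint is left open. A separate one-dimensional example shows that the theorem of Zhang and Liu is false as stated.
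\end{abstract}

\noindent\textbf{Keywords:} Forward-backward-forward algorithm; Bregman distance; Adaptive stepsize; H\"older continuous operator; Rademacher type.\\[1mm]
\textbf{2020 Mathematics Subject Classification:} 47J20; 65K15; 46B07; 49J40.

\section{Introduction}

Variational inequalities give a common form to constrained minimization, saddle point and equilibrium problems. Let $E$ be a real reflexive Banach space, $K\subset E$ a nonempty closed convex set and $F:E\to E^*$ a continuous operator. The problem $VI(F,K)$ is to
\begin{equation}
\text{find } x^*\in K \text{ with } \ip{F(x^*)}{y-x^*}\ge0\quad\text{for all }y\in K.
\end{equation}
We write $\Omega$ for its solution set. The set $\Omega_D\subset\Omega$ of Minty solutions consists of the points $x^*\in K$ with $\ip{F(y)}{y-x^*}\ge0$ for all $y\in K$.

The forward-backward-forward (FBF) method of Tseng \cite{Tse} needs one projection per iteration. Liu and Yang \cite{LY} applied it to Lipschitz quasimonotone problems in Hilbert space with the stepsize
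\begin{equation}\label{eq:LY}
\lambda_{k+1}=\min\Big\{\frac{\mu\|w_k-y_k\|}{\|F(w_k)-F(y_k)\|},\ \lambda_k+\eta_k\Big\},\qquad \sum_k\eta_k<\infty,
\end{equation}
where $w_k$ and $y_k$ are the two points at which $F$ is evaluated. Wang, Liu and Yang \cite{WLY} showed that in Hilbert space this rule copes with uniformly continuous operators, and they obtained strong convergence under a growth condition at Minty solutions.

Zhang and Liu \cite{ZL} combined \eqref{eq:LY} with a Bregman kernel $\Phi$ and with the averaging step of Malitsky \cite{Mal}. Their Theorem 4.5 asserts that uniform continuity still suffices in reflexive Banach spaces. However, the proof of their Proposition 4.4 uses $w_k-y_k$ where the projection inequality contains $\gP(w_k)-\gP(y_k)$. These need not be comparable, and we shall see that the assertion fails.

One may hope to repair the method by a better design. The user is free to choose the kernel, and \eqref{eq:LY} is a conservative rule. Antonakopoulos, Belmega and Mertikopoulos \cite{ABM} replace the norm in the numerator by the square root of a Bregman distance, and the relative error criterion of Solodov and Svaiter \cite{SS} suggests a still larger step. We ask how little continuity suffices when the kernel and the rule are both chosen as well as possible. Our results are the following.

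\begin{itemize}
\item \emph{A lower bound for all kernels.} Suppose that $E$ has type index $p(E)<2$ and that $0<\nu<2/p(E)-1$. Take any kernel (Definition \ref{def:kernel}), any rule of Fej\'er type (Definition \ref{def:rule}, which covers the three rules just mentioned), and any values of the other parameters. Then, from suitable initial points, the algorithm converges to a non-solution of a $\nu$-H\"older pseudomonotone problem with linear growth at its unique solution (Theorem \ref{thm:lower}).

\item \emph{A matching convergence theorem.} Suppose that $\gP$ is $\alpha$-H\"older on bounded sets. Then the rule based on the Bregman distance gives strong convergence for uniformly continuous $\nu$-H\"older operators with $\nu>(1-\alpha)/(1+\alpha)$, under growth at a Minty solution (Theorem \ref{thm:upper}). In infinite-dimensional $L^p$, $1<p<2$, the two bounds meet at $2/p-1$ (Corollary \ref{cor:Lp}).

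\item \emph{A counterexample to the original statement.} Condition C5 of \cite{ZL} asks for growth at every point of $K$, although the proof of their Theorem 4.5 uses it only at a Minty solution. The two results above concern growth at a Minty solution. Example \ref{ex:1d} satisfies all the hypotheses of \cite[Theorem 4.5]{ZL}, including the full condition C5, and violates its conclusion.
\end{itemize}

The main tool is Proposition \ref{prop:point}. When $p(E)<2$, every kernel has a point where it is almost exactly quadratic in one direction, while in another it grows at least like $|s|^r$, with $r$ close to $p(E)$, on both sides and at all small scales. That the geometry of a space limits the smoothness of its convex functions is classical; see \cite{BN,DGZ}. To get these properties at one point we combine the Maurey--Pisier theorem with concentration of measure. We also use a nearly extremal direction, an idea borrowed from the differentiability theory of Lipschitz functions \cite{Pre}.

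Among related works, Dang and Lan \cite{DL} analyse non-Euclidean extragradient methods for H\"older operators in finite dimension. Chen, Li and So \cite{CLS} show that Bregman methods can stay near non-stationary points for any finite time when $\gP$ blows up at the boundary of its domain. In our examples the kernel is differentiable on the whole space, and the failure is permanent.

Section \ref{sec:pre} collects the tools. Section \ref{sec:alg} describes the algorithms and proves the convergence theorem. Section \ref{sec:lower} proves the lower bound, Section \ref{sec:ex} contains the examples, and Section \ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

For $g\in E^*$ we also write $g(x)$ for $\ip gx$. An operator $F$ is \emph{pseudomonotone} if $\ip{F(x)}{y-x}\ge0$ implies $\ip{F(y)}{y-x}\ge0$. It is \emph{quasimonotone} if the same conclusion follows from $\ip{F(x)}{y-x}>0$. The product of a monotone operator and a positive function is pseudomonotone. We call $F$ \emph{$\nu$-H\"older} on a set if $\|F(x)-F(y)\|\le C\|x-y\|^\nu$ there. If $F$ is uniformly continuous on $E$, subdividing segments gives a constant $M$ with
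\begin{equation}\label{eq:uc}
\|F(x)-F(y)\|\le 1+M\|x-y\|\qquad(x,y\in E).
\end{equation}

\begin{definition}\label{def:kernel}
A \textbf{kernel} is a Fr\'echet differentiable function $\Phi:E\to\R$ such that $\gP$ is uniformly continuous on bounded sets and, for some $\rho>0$,
\[
D(x,y):=\Phi(x)-\Phi(y)-\ip{\gP(y)}{x-y}\ge\frac\rho2\|x-y\|^2\qquad(x,y\in E).
\]
\end{definition}

This is the usual reading of condition (D3) in \cite{ZL}, where in addition $\rho>1$. The map $\gP$ is bounded on bounded sets. It is a bijection onto $E^*$, and its inverse $\gP^*$ is $1/\rho$-Lipschitz. The distance $D(x,y)$ is a convex function of $\gP(y)$. Moreover,
\begin{align}
D(x,z)&=D(x,y)+D(y,z)+\ip{\gP(y)-\gP(z)}{x-y},\label{eq:three}\\
D(y,z)&=\ip{\gP(y)-\gP(z)}{y-z}-D(z,y)\le\frac1{2\rho}\|\gP(y)-\gP(z)\|^2.\label{eq:dual}
\end{align}
The Bregman projection $y=\operatorname{proj}^\Phi_K(x)$ is the unique point of $K$ with
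\begin{equation}\label{eq:proj}
\ip{\gP(x)-\gP(y)}{q-y}\le0\qquad(q\in K).
\end{equation}

A Banach space $H$ has \emph{type} $p\in[1,2]$ if $\Ex\|\sum_i\xi_ix_i\|^p\le C\sum_i\|x_i\|^p$ for all finite families $(x_i)$, where the $\xi_i$ are independent uniform signs. The \emph{type index} $p(H)$ is the supremum of these $p$. It equals $2$ in finite dimension, does not change on passing to a closed hyperplane, and equals $p$ for infinite-dimensional $L^p$ with $1<p\le2$.

\begin{lemma}[Maurey and Pisier \cite{MP}]\label{lem:MP}
Let $H$ be an infinite-dimensional Banach space and $p=p(H)$. For every $n$ there are $x_1,\dots,x_n\in H$ with $\|a\|_p\le\|\sum_i a_ix_i\|\le2\|a\|_p$ for all $a\in\R^n$.
\end{lemma}

\begin{lemma}[Efron--Stein; see {\cite[Chapter 3]{BLM}}]\label{lem:ES}
Let $U$ be a function of $n$ independent random variables. If changing the $i$th variable changes $U$ by at most $c_i$, then $\operatorname{Var}U\le\frac14\sum_i c_i^2$.
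\end{lemma}

\section{The forward-backward-forward algorithm with Fej\'er-type stepsizes}\label{sec:alg}

Throughout, $\Phi$ is a kernel on $E$.

\begin{definition}\label{def:rule}
A \textbf{rule of Fej\'er type} is a continuous function $Q$ on $(0,\infty)\times E\times E\times(E^*\setminus\{0\})$ for which there are $\mu>0$ and $\theta\in(0,1)$ with
\begin{equation}\label{eq:rule}
\frac{\mu\|w-y\|}{\|\Delta\|}\le Q(\lambda,w,y,\Delta)\le\theta\lambda\sqrt{\frac{D(y,w)}{D(y,z)}},\qquad\text{where } z=\gP^*(\gP(y)+\lambda\Delta).
\end{equation}
We set $Q=+\infty$ when $\Delta=0$.
\end{definition}

By strong convexity and \eqref{eq:dual},
\[
Q^N:=\frac{\theta\rho\|w-y\|}{\|\Delta\|}\ \le\ Q^B:=\frac{\theta\sqrt{2\rho D(y,w)}}{\|\Delta\|}\ \le\ Q^{\max}:=\theta\lambda\sqrt{\frac{D(y,w)}{D(y,z)}}.
\]
So all three are of Fej\'er type. The rule $Q^N$ is the one in \eqref{eq:LY}, and $Q^B$ is the quotient of \cite{ABM}. The rule $Q^{\max}$ rescales $\lambda$ by the margin in the criterion $D(y,z)\le\theta^2D(y,w)$ of \cite{SS}. This criterion turns \eqref{eq:fejer} below into a Fej\'er inequality, which explains the name.

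\medskip\noindent\rule{\textwidth}{0.5pt}\\
\textbf{Algorithm 1}\\[-2mm]
\rule{\textwidth}{0.5pt}

\noindent\textbf{Initialization.} Fix a rule $Q$ of Fej\'er type, $\gamma\in(0,1]$, $\psi\in(1,\infty]$, $\lambda_1>0$ and a summable sequence $\eta_k\ge0$. Put $\bar b=1/\psi$, $b=1-\bar b$ and $\bar\gamma=1-\gamma$. Take $w_0,x_1\in E$.

\smallskip\noindent\textbf{Step 1.} For $k\ge1$, define $w_k,y_k,z_k,x_{k+1}$ by
\begin{align*}
\gP(w_k)&=b\gP(x_k)+\bar b\gP(w_{k-1}),\\
y_k&=\operatorname{proj}_K^\Phi\big(\gP^*(\gP(w_k)-\lambda_kF(w_k))\big),\\
\gP(z_k)&=\gP(y_k)+\lambda_k\Delta_k,\qquad \Delta_k=F(w_k)-F(y_k),\\
\gP(x_{k+1})&=\bar\gamma\gP(x_k)+\gamma\gP(z_k).
\end{align*}
\textbf{Step 2.} Put $\lambda_{k+1}=\min\{Q(\lambda_k,w_k,y_k,\Delta_k),\ \lambda_k+\eta_k\}$.\\[-1mm]
\rule{\textwidth}{0.5pt}
\medskip

The algorithm of \cite{ZL} is the case $Q=Q^N$, $\theta=\mu/\rho$, $\gamma<1$, $\psi<\infty$. The choice $\gamma=1$, $\psi=\infty$ is the Bregman form of Tseng's method. In this section we assume the following.

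\medskip
\textbf{(A1)}: $F$ is uniformly continuous on $E$.

\smallskip
\textbf{(A2)}: There are $x^*\in\Omega_D$, $c>0$ and $\epsilon\ge0$ with $\ip{F(y_k)}{y_k-x^*}\ge c\|y_k-x^*\|^{2+\epsilon}$ for all large $k$.

\medskip
The next lemma uses the Lyapunov function of \cite[Lemma 4.2]{ZL}. Iterations in which the stepsize drops are treated in the spirit of \cite[Lemma 4.2]{WLY}.

\begin{lemma}\label{lem:dich}
Under (A1) and (A2), the sequences $(x_k)$, $(w_k)$ and $(y_k)$ converge strongly to a common point of $K$. If $\sum_k\lambda_k=\infty$, this point is $x^*$.
\end{lemma}

\begin{proof}
Let $q\in K$. By \eqref{eq:three} and \eqref{eq:proj},
\begin{align*}
D(q,z_k)&=D(q,y_k)+D(y_k,z_k)-\lambda_k\ip{\Delta_k}{q-y_k},\\
D(q,y_k)&\le D(q,w_k)-D(y_k,w_k)+\lambda_k\ip{F(w_k)}{q-y_k}.
\end{align*}
Hence
\begin{equation}\label{eq:fejer}
D(q,z_k)\le D(q,w_k)-D(y_k,w_k)+D(y_k,z_k)-\lambda_k\ip{F(y_k)}{y_k-q}.
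\end{equation}

Let $\mathcal I=\{k:D(y_k,z_k)>\theta D(y_k,w_k)\}$. For $k\in\mathcal I$, \eqref{eq:rule} gives $\lambda_{k+1}\le\sqrt\theta\lambda_k$. Since $\sum_k(\lambda_k-\lambda_{k+1})_+\le\lambda_1+\sum_k\eta_k$, the stepsizes are summable over $\mathcal I$. In particular,
\begin{equation}\label{eq:sq}
\sum_{k\in\mathcal I}\lambda_k^2<\infty.
\end{equation}
For $k\in\mathcal I$, \eqref{eq:dual} gives $\|w_k-y_k\|\le\lambda_k\|\Delta_k\|/(\rho\sqrt\theta)$. With \eqref{eq:uc} and \eqref{eq:sq}, this shows that $\|\Delta_k\|\le2$ for all large $k\in\mathcal I$. Put $e_k=D(y_k,z_k)$ for $k\in\mathcal I$ and $e_k=0$ otherwise. Then $\sum_ke_k<\infty$ by \eqref{eq:dual}, and $D(y_k,z_k)\le\theta D(y_k,w_k)+e_k$ for all $k$.

Next, $D(q,x_{k+1})\le\bar\gamma D(q,x_k)+\gamma D(q,z_k)$ by convexity, and \eqref{eq:three} gives
\[
D(q,w_k)=b\,[D(q,x_k)-D(w_k,x_k)]+\bar b\,[D(q,w_{k-1})-D(w_k,w_{k-1})].
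\]
Define
\[
\Upsilon_k(q)=D(q,x_k)+\frac{\gamma\bar b}{b}D(q,w_{k-1}),\qquad
\Theta_k=(1-\theta)D(y_k,w_k)+D(w_k,x_k)+\frac{\bar b}{b}D(w_k,w_{k-1}).
\]
Combining these relations with \eqref{eq:fejer}, we obtain
\begin{equation}\label{eq:lyap}
\Upsilon_{k+1}(q)\le\Upsilon_k(q)-\gamma\Theta_k-\gamma\lambda_k\ip{F(y_k)}{y_k-q}+\gamma e_k .
\end{equation}
Take $q=x^*$. Then $\Upsilon_k(x^*)$ converges, $\Theta_k\to0$, and $\sum_k\lambda_k\ip{F(y_k)}{y_k-x^*}<\infty$. So the three sequences are bounded, and $\|x_k-y_k\|$, $\|w_k-y_k\|$ and $\bar b\|w_{k-1}-y_k\|$ tend to zero. Since $D(x,y)\le C\|x-y\|$ on bounded sets, it follows that
\[
\Upsilon_k(y_k)\to0,\qquad \Upsilon_k(x^*)\le C\|y_k-x^*\|+o(1).
\]

\textbf{Case I:} $\sum_k\lambda_k=\infty$. Then $\liminf_k\ip{F(y_k)}{y_k-x^*}=0$, so $\liminf_k\|y_k-x^*\|=0$ by (A2). Thus $\Upsilon_k(x^*)\to0$ and $x_k\to x^*$.

\textbf{Case II:} $\sum_k\lambda_k<\infty$. By \eqref{eq:uc}, $(F(y_k))$ is bounded. Summing \eqref{eq:lyap} with $q=y_j$ gives, for $k\ge j$,
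\[
\frac\rho2\|x_k-y_j\|^2\le\Upsilon_k(y_j)\le\Upsilon_j(y_j)+C\sum_{i\ge j}(\lambda_i+e_i).
\]
The right side tends to zero as $j\to\infty$, so $(x_k)$ is a Cauchy sequence.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2), and let $\gP$ be $\alpha$-H\"older on bounded sets, $0<\alpha\le1$. Then $x_k\to x^*$ strongly in each of the following cases:
\begin{itemize}
\item[(i)] $Q\ge Q^B$, and $F$ is $\nu$-H\"older on bounded sets with $\frac{1-\alpha}{1+\alpha}<\nu\le1$;
\item[(ii)] $F$ is $\nu$-H\"older on bounded sets with $1-\alpha<\nu\le1$;
\item[(iii)] $\alpha=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the limit in Lemma \ref{lem:dich} is not $x^*$, so that $\sum_k\lambda_k<\infty$. Put $Q_k=Q(\lambda_k,w_k,y_k,\Delta_k)$. It suffices to show that $Q_k/\lambda_k\to\infty$. Indeed, the positive sequence $(\lambda_k)$ is then eventually nondecreasing, which is a contradiction.

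By (A2) and continuity, there is $c_1>0$ with $\ip{F(w_k)}{y_k-x^*}\ge c_1$ for large $k$. So \eqref{eq:proj} yields
\begin{equation}\label{eq:push}
\ip{\gP(w_k)-\gP(y_k)}{y_k-x^*}\ge c_1\lambda_k .
\end{equation}
In particular, $d_k=\|w_k-y_k\|$ and $D_k=D(y_k,w_k)$ are positive for large $k$. Both tend to zero.

(i) For $\tau\in[0,1]$, \eqref{eq:three} and \eqref{eq:push} give
\[
0\le D\big(y_k+\tau(y_k-x^*),w_k\big)\le C\tau^{1+\alpha}+D_k-c_1\tau\lambda_k .
\]
Taking $\tau=D_k^{1/(1+\alpha)}$, we get $\lambda_k\le C'D_k^{\alpha/(1+\alpha)}$. On the other hand, $\|\Delta_k\|\le CD_k^{\nu/2}$, so $Q_k\ge c_2D_k^{(1-\nu)/2}$. The assumption on $\nu$ says that $(1-\nu)/2<\alpha/(1+\alpha)$. Hence $Q_k/\lambda_k\to\infty$.

(ii), (iii) By \eqref{eq:push}, $\lambda_k\le Cd_k^\alpha$. So $Q_k/\lambda_k\ge c_3d_k^{1-\alpha}/\|\Delta_k\|$, which tends to infinity in both cases.
\end{proof}

Part (iii) confirms the conclusion of \cite[Theorem 4.5]{ZL} for quadratic kernels on Hilbert spaces.

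\begin{remark}\label{rem:floor}
The lower bound of the next section relies on the upper inequality in \eqref{eq:rule}, and a method that overrides it can escape the bound. Suppose that Step 2 is followed by $\lambda_{k+1}\leftarrow\max\{\lambda_{k+1},\lambda_1/(k+1)\}$. Then $\lambda_{k+1}\le\lambda_k+\eta_k$ still holds. For $k\in\mathcal I$, either $\lambda_{k+1}\le\sqrt\theta\lambda_k$ or $\sqrt\theta\lambda_k<\lambda_1/(k+1)$. So \eqref{eq:sq} and the rest of the proof of Lemma \ref{lem:dich} remain valid. Now $\sum_k\lambda_k=\infty$, and hence $x_k\to x^*$ under (A1) and (A2) alone.
\end{remark}

\section{A lower bound valid for every kernel}\label{sec:lower}

In this section $p:=p(E)<2$. We first find the point at which the algorithm will stall.

\begin{proposition}\label{prop:point}
There is $g\in E^*\setminus\{0\}$ such that $\Phi-\frac12g^2$ is convex and the following holds. For all $\varepsilon>0$ and $r\in(p,2)$ there are $\bar x\in E$, $L>0$ and linearly independent $u,u',v\in E$ with $g(u)=1$, $g(u')=g(v)=0$ and
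\begin{equation}\label{eq:point}
D(\bar x+su,\bar x)\le(\tfrac12+\varepsilon)s^2,\qquad D(\bar x+su',\bar x)\le Ls^2,\qquad D(\bar x+sv,\bar x)\ge|s|^r
\end{equation}
for all $s$ in a neighbourhood of $0$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a nearly extremal direction.} Take any $g\ne0$. The number
\[
\inf\Big\{\frac{\ip{\gP(x)-\gP(y)}{x-y}}{g(x-y)^2}:\ g(x-y)\ne0\Big\}
\]
is finite and at least $\rho/\|g\|^2$. Rescale $g$ so that it equals $1$. Then $\Phi-\frac12g^2$ has a monotone gradient, so it is convex.

Given $\varepsilon$, the definition of the infimum and the continuity of $\gP$ provide $x^\circ,u\in E$ and $c_0,\delta>0$ with $g(u)=1$ and
\begin{equation}\label{eq:ext}
\ip{\gP(x+c_0u)-\gP(x)}{u}<(1+2\varepsilon)c_0\qquad\text{whenever }\|x-x^\circ\|\le5\delta.
\end{equation}
Fix a unit vector $u'\in\ker g$.

\textbf{Step 2: a random point and a random direction.} For $j\ge1$ put $\delta_j=\delta/j^2$. Let $n_j$ be a large integer, to be chosen in Step 3. Lemma \ref{lem:MP}, applied to $\ker g$, gives vectors $h_{ji}\in\ker g$, $1\le i\le n_j$, with
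\[
\delta_j\Big(\frac1{n_j}\sum_i|a_i|^p\Big)^{1/p}\le\Big\|\sum_ia_ih_{ji}\Big\|\le2\delta_j\Big(\frac1{n_j}\sum_i|a_i|^p\Big)^{1/p}.
\]
Since $p<2$,
\begin{equation}\label{eq:var}
\sum_i\|h_{ji}\|^2\le4\delta_j^2n_j^{1-2/p}\to0\qquad\text{as }n_j\to\infty.
\end{equation}
Let $\xi_{ji},\xi'_{ji}$ be uniform signs and let $\beta_{ji}\in\{0,1\}$ have mean $2^{-jp}$, all independent. Put
\[
X_j=\sum_i\xi_{ji}h_{ji},\qquad Y_j=2\sum_i\beta_{ji}\xi'_{ji}h_{ji},\qquad X=\sum_jX_j,\qquad v=\sum_j2^jY_j.
\]
Then $\delta_j\le\|X_j\|\le2\delta_j$, $\|Y_j\|\le4\delta_j$ and $\|X\|\le4\delta$. Jensen's inequality gives $\Ex\|Y_j\|\le4\delta_j2^{-j}$, so the series for $v$ converges absolutely almost surely.

Fix $(c,c')\in[0,c_0]\times[0,\delta]$ and set $\bar x=x^\circ+cu+c'u'+X$.

\textbf{Step 3: the third inequality in \eqref{eq:point} holds almost surely.} The vectors $v_j=2^{-j}v-Y_j$ and $m_j=\bar x-X_j+v_j$ do not depend on the variables with first index $j$. We have
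\begin{equation}\label{eq:split}
D(\bar x+2^{-j}v,\bar x)=D(\bar x+v_j,\bar x)+U_j-U_j'\ge U_j-U'_j,
\end{equation}
where
\[
U_j=\Phi(m_j+X_j+Y_j)-\Phi(m_j+X_j),\qquad U'_j=\ip{\gP(\bar x)}{Y_j}.
\]
Let $\Ex_j$ denote expectation over the variables with first index $j$.

Condition also on $I=\{i:\beta_{ji}=1\}$, and put $X_{j,I}=\sum_{i\in I}\xi_{ji}h_{ji}$. By Jensen's inequality, deleting $X_{j,I}$ from the argument of $\Phi(m_j+X_j+Y_j)$ does not increase its mean. The vector $X_j-X_{j,I}+Y_j$ has the same conditional law as $X_j+X_{j,I}$. Hence, by convexity,
\[
\Ex_j[U_j\mid I]\ge\Ex_j[\Phi(m_j+X_j+X_{j,I})-\Phi(m_j+X_j)\mid I]\ge\Ex_j[\ip{\gP(m_j+X_j)}{X_{j,I}}\mid I].
\]
We average over $I$ and use $\Ex_jX_j=0$ and strong convexity. This gives
\begin{equation}\label{eq:mean}
\Ex_jU_j\ge2^{-jp}\,\Ex_j\ip{\gP(m_j+X_j)-\gP(m_j)}{X_j}\ge\rho\delta_j^22^{-jp}.
\end{equation}

Let $L_j$ be the supremum of $\|\gP\|$ on the ball of radius $j+\|x^\circ\|+c_0\|u\|+6\delta$ about the origin. If $\|m_j\|\le j$, then changing $(\xi_{ji},\xi'_{ji},\beta_{ji})$ changes $U_j$ by at most $8L_j\|h_{ji}\|$. By Lemma \ref{lem:ES}, the conditional variance of $U_j$ is then at most $16L_j^2\sum_i\|h_{ji}\|^2$. The signs $\xi'_{ji}$ are independent of $\bar x$ and of the $\beta_{ji}$, so $\Ex_j(U_j')^2\le4L_j^2\sum_i\|h_{ji}\|^2$.

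By \eqref{eq:var}, \eqref{eq:mean} and Chebyshev's inequality, we can therefore choose $n_j$, independently of $(c,c')$ and of the other $n_l$, so that
\[
\mathbb P\big(\|m_j\|\le j\ \text{ and }\ U_j-U'_j<\tfrac12\rho\delta_j^22^{-jp}\big)\le2^{-j}.
\]
Almost surely $\sup_j\|m_j\|<\infty$. Also, $(X,-v)$ has the same law as $(X,v)$. By \eqref{eq:split} and the Borel--Cantelli lemma, almost surely
\[
D(\bar x\pm2^{-j}v,\bar x)\ge\tfrac12\rho\delta^2j^{-4}2^{-jp}\ge2^{-(j-1)r}\qquad\text{for all large }j.
\]
The functions $s\mapsto D(\bar x\pm sv,\bar x)$ are nondecreasing on $[0,\infty)$, so the third inequality follows.

\textbf{Step 4: choice of $(c,c')$.} By Fubini's theorem, we can fix an outcome $(X,v)$ for which the third inequality holds near $s=0$ for almost every $(c,c')$.

The function $\ip{\gP(\bar x)}{u'}$ is increasing in $c'$, so it has a finite partial derivative in $c'$ almost everywhere. At such points the second inequality holds for some $L$.

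The function $\ip{\gP(\bar x)}{u}$ is increasing in $c$. For each $c'$, \eqref{eq:ext} shows that its derivative in $c$ has integral less than $(1+2\varepsilon)c_0$ over $[0,c_0]$. So this derivative exists and is less than $1+2\varepsilon$ on a set of pairs $(c,c')$ of positive measure. At such points the first inequality holds.

Choose $(c,c')$ with all three properties. As $r<2$, the vector $v$ is not a multiple of $u'$. Since $u',v\in\ker g$ and $g(u)=1$, the three vectors are linearly independent.
\end{proof}

Now let $0<\nu<2/p-1$, and fix $r\in(p,2)$ with
\begin{equation}\label{eq:r}
r(1+\nu)<2.
\end{equation}
Take $\bar x,u,u',v,L$ from Proposition \ref{prop:point}, for some $\varepsilon\le1/4$. Algorithm 1 commutes with translations, when the rule is translated too. It does not change when an affine function is added to $\Phi$. So we may assume that $\bar x=0$, $\Phi(0)=0$ and $\gP(0)=0$. Put
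\begin{gather*}
\Pi=\operatorname{span}\{u,v\},\qquad K=\{cu+sv:|c|+|s|\le1\},\\
N(x)=D(0,x)=\ip{\gP(x)}{x}-\Phi(x),\qquad \pi(x)=(\pi_1(x),\pi_2(x))=(\ip{\gP(x)}u,\ip{\gP(x)}v).
\end{gather*}
By strong convexity, $\pi$ restricts to a homeomorphism from $\Pi$ onto $\R^2$, and $\pi(0)=0$. We call $x\in E$ \emph{$t$-small} if $|\pi_1(x)|\le t$ and $|\pi_2(x)|\le t^{1-\nu}$.

\begin{lemma}\label{lem:local}
For all sufficiently small $t>0$, the following hold.
\begin{itemize}
\item[(i)] If $y\in\Pi$ is $t$-small, then $y\in K$ and $N(y)\le2t^2$.
\item[(ii)] If $y\in\Pi$ and $x\in E$ are $t$-small, then $|D(y,x)-N(x)|\le12t^2$.
\item[(iii)] For every $x\in E$,
\[
|g(x)-\pi_1(x)|\le\sqrt\varepsilon\,\big(t+N(x)/t\big),\qquad |\ip{\gP(x)}{u'}|\le Lt+N(x)/t.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Psi=\Phi-\frac12g^2$ is convex, and $\Psi(cu)\le\varepsilon c^2$ for small $|c|$.

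(i) Write $y=cu+sv$. As $t\to0$, the $t$-small points of $\Pi$ tend to $0$ uniformly. So $y\in K$ and \eqref{eq:point} applies. By convexity,
\[
\Phi(y)=\tfrac12c^2+\Psi(y)\ge\tfrac12c^2+2\Psi(sv/2)-\Psi(-cu)\ge\tfrac14c^2+\tfrac12|s|^r.
\]
Therefore
\begin{equation}\label{eq:N}
0\le N(y)\le\big(t|c|-\tfrac14c^2\big)+t^{1-\nu}|s|-\tfrac12|s|^r,
\end{equation}
and the term in parentheses is at most $t^2$.

Suppose that $|s|>t^{1+\nu}$. Then $t^2<t^{1-\nu}|s|$, and \eqref{eq:N} gives $t^{(1+\nu)(r-1)}<|s|^{r-1}\le4t^{1-\nu}$. By \eqref{eq:r}, this is false for small $t$. So $|s|\le t^{1+\nu}$. Now \eqref{eq:N} gives $N(y)\le2t^2$ and $|c|\le5t$.

(ii) The bounds on $c$ and $s$ give $|\ip{\gP(x)}y|\le6t^2$ and $0\le\Phi(y)\le\ip{\gP(y)}y\le6t^2$. It remains to note that $D(y,x)=N(x)+\Phi(y)-\ip{\gP(x)}y$.

(iii) The gradient inequality for $\Psi$ at $x$ gives
\[
c\,(\pi_1(x)-g(x))=\ip{\nabla\Psi(x)}{cu}\le\Psi(cu)+N(x)-\tfrac12g(x)^2\le\varepsilon c^2+N(x).
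\]
Take $c=\pm t/\sqrt\varepsilon$. In the same way, $\pm t\ip{\gP(x)}{u'}\le\Phi(\pm tu')+N(x)\le Lt^2+N(x)$.
\end{proof}

We now construct the operator. The coordinate $\pi_1(w_k)$ will follow a geometric sequence $t_k$, and the stepsizes will be proportional to $t_k^{1-\nu}$. By part (iii), the functional $g$ tells the evaluation points apart, so we can choose $F(w_k)$ separately for each $k$. By parts (i) and (ii), the motion along $v$, which leads to the solution, is too small to disturb the rule.

\begin{theorem}\label{thm:lower}
Let $E$ be a reflexive Banach space with $p(E)<2$, and let $0<\nu<2/p(E)-1$. Fix any kernel $\Phi$ on $E$, any rule $Q$ of Fej\'er type and any parameters $\gamma,\psi,\lambda_1,(\eta_k)$ in Algorithm 1. Then there are a parallelogram $K\subset E$, an operator $F:E\to E^*$ and points $w_0,x_1\in K$ such that:
\begin{itemize}
\item[(i)] $F$ is bounded, $\nu$-H\"older, pseudomonotone and weak-to-norm continuous on $E$, and has no zero;
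\item[(ii)] $\Omega=\Omega_D=\{x^*\}$, and $\ip{F(y)}{y-x^*}\ge c_*\|y-x^*\|$ for some $c_*>0$ and all $y\in K$;
\item[(iii)] $(x_k)$ converges strongly to a point $\bar x\in K\setminus\Omega$.
\end{itemize}
In particular, (A1) and (A2) hold, but the algorithm does not solve $VI(F,K)$.
\end{theorem}

\begin{proof}
\textbf{Step 1: constants.} Let $g$ be as in Proposition \ref{prop:point}, and let $\mu,\theta$ be as in \eqref{eq:rule}. For $\zeta>0$ put
\[
R(\zeta)=\frac{\zeta-\bar b}{b\zeta},\qquad S(\zeta)=R(\zeta)\,\frac{\zeta-\bar\gamma}{\gamma}.
\]
These functions describe how the two averaging steps act on geometric sequences:
\begin{equation}\label{eq:RS}
bR(\zeta)+\bar b/\zeta=1,\qquad \bar\gamma R(\zeta)+\gamma S(\zeta)=\zeta R(\zeta).
\end{equation}
For $\max\{\bar b,\bar\gamma\}<\zeta<1$ we have $0<S(\zeta)<R(\zeta)\le1$, and $S(\zeta)\to1$ as $\zeta\to1$.

For $\kappa<1$ close to $1$, the equation
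\begin{equation}\label{eq:chi}
(1-\chi)\chi^\nu=1-S(\kappa)
\end{equation}
has a root $\chi\in(0,1)$ that tends to $1$ with $\kappa$. For each integer $n\ge1$, the functions $(1-\kappa^n)\kappa^{n\nu}$ and $1-S(\kappa)$ are real analytic on $(0,\infty)$ and grow at different rates at infinity. So they agree only on a countable set. We may therefore fix $\kappa\in(0,1)$ with
\begin{equation}\label{eq:kappa}
\kappa^2>\max\{\bar b,\bar\gamma\},\qquad \theta^2<\kappa^2S(\kappa^2),\qquad 2\|g\|^2(1-\chi^\nu)\le\mu,\qquad \chi\notin\{\kappa^n:n\in\mathbb Z\}.
\end{equation}
Put $\kappa_1=\kappa^{1-\nu}\in(\kappa,1)$, $\ell=1-S(\kappa_1)\in(0,1)$ and $W=(1-\chi)/\ell$.

By the last condition in \eqref{eq:kappa}, there is $\sigma\in(0,(1-\chi)/4]$ such that the intervals $\kappa^n[1-\sigma,1+\sigma]$ and $\kappa^n[\chi-\sigma,\chi+\sigma]$, $n\in\mathbb Z$, are pairwise disjoint subsets of $(0,\infty)$. By the second condition, there is $B>0$ with
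\begin{equation}\label{eq:B}
(\theta/\kappa)^2(B+12)+12\le S(\kappa^2)B.
\end{equation}
In particular, $B\ge R(\kappa^2)B\ge12$.

Choose $\varepsilon\in(0,1/4]$ with $\sqrt\varepsilon(1+B)\le\sigma/2$. For this $\varepsilon$, adopt the normalization and the notation introduced before Lemma \ref{lem:local}. Choose $f\in E^*$ with $f(u)=0$ and $f(u')=f(v)=1$, and put $A=(B+3+2L)/\ell$. Take $t_0>0$ so small that $At_0^\nu\le\sigma/2$ and Lemma \ref{lem:local} holds for all $t\le t_0$. Set
\[
t_k=t_0\kappa^k,\qquad I_k=t_k[1-\sigma,1+\sigma],\qquad J_k=t_k[\chi-\sigma,\chi+\sigma].
\]

We may assume that $\lambda_1=\ell t_1^{1-\nu}$. Indeed, let $\tau>0$. A run for the operator $\tau F$ with stepsizes $\lambda_k/\tau$ is a run for $F$ with stepsizes $\lambda_k$, increments $\tau\eta_k$ and rule $\tau Q(\lambda/\tau,w,y,\tau\Delta)$. This rule satisfies \eqref{eq:rule} with the same $\mu$ and $\theta$. Our constants depend on the rule only through $\mu$ and $\theta$, and they do not depend on the increments.

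\textbf{Step 2: a family of operators.} Let $a_k\in[0,At_k^\nu]$, $k\ge1$, be any numbers. Define $\omega,\phi:\R\to\R$ by $\omega=0$ and $\phi=1$ on $(-\infty,0]$, and, for $k\ge1$, by
\[
\omega=Wt_k^\nu,\quad \phi=1+a_k\quad\text{on }I_k;\qquad\quad \omega=W(\chi t_k)^\nu,\quad\phi=1\quad\text{on }J_k.
\]
Interpolate affinely in the gaps between these intervals, and extend by constants to the right of $I_1$. On each interval, $\omega$ is $W$ times the $\nu$th power of the midpoint. So $\omega$ is nondecreasing.

The ratio of the endpoints of a gap lies in a fixed compact subset of $(1,\infty)$. At an endpoint $t$, both $\omega$ and $\phi-1$ are $O(t^\nu)$. Hence the slopes of $\omega$ and $\phi$ at $t>0$ are $O(t^{\nu-1})$. By integration, both functions are $\nu$-H\"older on $\R$, and they are bounded. Define
\begin{equation}\label{eq:F}
F(x)=\phi(g(x))\,\big[f+\omega(g(x))\,g\big].
\end{equation}
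The operator in square brackets is monotone, and $\ip{F(x)}v=\phi(g(x))\ge1$. This proves (i).

Put $x^*=-v$. For $y=cu+sv\in K$ we have $|c|\le1+s$, so
\[
\ip{F(y)}{y-x^*}=\phi(c)\,[1+s+\omega(c)c]\ge1+s\ge\frac{\|y-x^*\|}{\|u\|+\|v\|}.
\]
Thus $x^*\in\Omega_D$, and no other point of $K$ belongs to $\Omega$. This proves (ii). Since $K$ is bounded, (A2) follows.

\textbf{Step 3: choice of the numbers $a_k$.} We choose them inductively, so that for all $k\ge1$
\begin{equation}\label{eq:H}
\begin{aligned}
\pi(w_{k-1})&=(t_{k-1},\,t_{k-1}^{1-\nu}),& N(w_{k-1})&\le Bt_{k-1}^2,\\
\pi(x_k)&=(R(\kappa)t_k,\,R(\kappa_1)t_k^{1-\nu}),\qquad& N(x_k)&\le R(\kappa^2)Bt_k^2,\qquad\lambda_k=\ell t_k^{1-\nu}.
\end{aligned}
\end{equation}
We also ensure that $g(w_k)\in I_k$ and $g(y_k)\in J_k$. Then the $k$th iteration is not affected by the later choices of $a_j$, $j>k$.

For $k=1$, let $w_0,x_1\in\Pi$ be the points with the values of $\pi$ required in \eqref{eq:H}. By Lemma \ref{lem:local}(i), they lie in $K$ and satisfy the bounds on $N$.

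Assume \eqref{eq:H} for some $k$, and write $t=t_k$, $\lambda=\lambda_k$ and $w=w_k$. As functions of $\gP(x)$, the map $\pi(x)$ is linear and $N(x)$ is convex. So the first identity in \eqref{eq:RS}, with $\zeta=\kappa,\kappa_1,\kappa^2$, gives
\begin{equation}\label{eq:w}
\pi(w)=(t,t^{1-\nu}),\qquad N(w)\le Bt^2.
\end{equation}
Lemma \ref{lem:local}(iii) and the choice of $\varepsilon$ show that $g(w)\in I_k$.

Try a value $a_k=a\in[0,At^\nu]$, so that $F(w)=(1+a)(f+Wt^\nu g)$. Note that $\lambda Wt^\nu=(1-\chi)t$. Let $y(a)\in\Pi$ be the point with
\[
\pi(y(a))=\big([1-(1+a)(1-\chi)]\,t,\ [1-(1+a)\ell]\,t^{1-\nu}\big).
\]
Since $a\le1$, this point is $t$-small. Hence $y(a)\in K$ and $N(y(a))\le2t^2$. The functional $\gP(w)-\lambda F(w)-\gP(y(a))$ vanishes on $\Pi$, so $y_k=y(a)$ by \eqref{eq:proj}.

We have $|\pi_1(y(a))-\chi t|\le at\le\sigma t/2$. By Lemma \ref{lem:local}(iii), $g(y(a))\in J_k$. Therefore $F(y(a))=f+W\chi^\nu t^\nu g$, and
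\[
\Delta_k=\Delta(a):=af+(1+a-\chi^\nu)Wt^\nu g\ne0.
\]
Let $z(a)$ be the resulting point $z_k$. On $\Pi$, the functional $\gP(z(a))$ agrees with $\gP(w)-\lambda F(y(a))$. By \eqref{eq:chi} and the definition of $\ell$,
\begin{equation}\label{eq:z}
\pi(z(a))=(S(\kappa)t,\,S(\kappa_1)t^{1-\nu}).
\end{equation}
In particular, $z(a)$ is $t$-small.

The function $q(a)=Q(\lambda,w,y(a),\Delta(a))$ is continuous on $[0,At^\nu]$. We claim that
\begin{equation}\label{eq:imp}
q(a)\ge\kappa_1\lambda\quad\Longrightarrow\quad N(z(a))\le S(\kappa^2)Bt^2 .
\end{equation}
Indeed, suppose that $q(a)\ge\kappa_1\lambda$. Since $\kappa_1>\kappa$, the upper bound in \eqref{eq:rule} gives $D(y(a),z(a))\le(\theta/\kappa)^2D(y(a),w)$. Applying Lemma \ref{lem:local}(ii) to both sides and using \eqref{eq:w}, we get
\[
N(z(a))\le(\theta/\kappa)^2(B+12)t^2+12t^2.
\]
Now \eqref{eq:imp} follows from \eqref{eq:B}.

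At $a=0$ we have $\|g\|\,\|w-y(0)\|\ge(1-\chi-2\sigma)t\ge(1-\chi)t/2$. The lower bound in \eqref{eq:rule} and \eqref{eq:kappa} give
\[
q(0)\ge\frac{\mu(1-\chi)t}{2\|g\|^2(1-\chi^\nu)Wt^\nu}=\frac{\mu\lambda}{2\|g\|^2(1-\chi^\nu)}\ge\lambda>\kappa_1\lambda.
\]

At $a=At^\nu$ we have $q(a)<\kappa_1\lambda$. Otherwise \eqref{eq:imp} and Lemma \ref{lem:local}(iii) would give
\[
(B+3+2L)t=\lambda a=\ip{\gP(z(a))-\gP(y(a))}{u'}\le(B+L)t+(2+L)t,
\]
which is false.

By the intermediate value theorem, we can choose $a_k$ with $q(a_k)=\kappa_1\lambda$. This number is less than $\lambda+\eta_k$, so $\lambda_{k+1}=\kappa_1\lambda=\ell t_{k+1}^{1-\nu}$. By \eqref{eq:z}, \eqref{eq:imp} and the second identity in \eqref{eq:RS},
\[
\pi(x_{k+1})=(R(\kappa)t_{k+1},\,R(\kappa_1)t_{k+1}^{1-\nu}),\qquad N(x_{k+1})\le R(\kappa^2)Bt_{k+1}^2.
\]
Together with \eqref{eq:w}, this is \eqref{eq:H} for $k+1$.

\textbf{Step 4: the limit.} For the operator \eqref{eq:F} built from these $a_k$, we have $\frac\rho2\|x_k\|^2\le N(x_k)\le Bt_k^2\to0$. So $x_k\to\bar x=0$, whereas the only solution is $x^*=-v$. This proves (iii).
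\end{proof}

\begin{remark}
The proof does not use the summability of $(\eta_k)$, so larger increments do not help. Averaging the iterates as in \cite[Theorem 4.6]{ZL} does not help either, since the averages also converge to $\bar x$.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[Lebesgue spaces]\label{ex:Lp}
Let $E=L^p$, $1<p<2$, and $\Phi=\frac12\|\cdot\|_p^2$. This function is strongly convex with $\rho=p-1$ \cite{BCL}, and $\gP(x)=\|x\|^{2-p}|x|^{p-1}\operatorname{sgn}x$. The scalar function $|t|^{p-1}\operatorname{sgn}t$ is $(p-1)$-H\"older with constant $2$. So, for $\|y\|\le\|x\|$,
\begin{align*}
\|\gP(x)-\gP(y)\|&\le2\|x\|^{2-p}\|x-y\|^{p-1}+(\|x\|^{2-p}-\|y\|^{2-p})\|y\|^{p-1}\\
&\le2\|x\|^{2-p}\|x-y\|^{p-1}+\|x-y\|.
\end{align*}
Thus $\Phi$ is a kernel, and Theorem \ref{thm:upper} applies with $\alpha=p-1$. For this value, $(1-\alpha)/(1+\alpha)=2/p-1$.
\end{example}

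Combining this example with Theorems \ref{thm:upper}(i) and \ref{thm:lower}, we obtain the threshold.

\begin{corollary}\label{cor:Lp}
Let $E$ be an infinite-dimensional $L^p$ space, $1<p<2$, and let $0<\nu\le1$.
\begin{itemize}
\item[(i)] Suppose that $\nu>2/p-1$. Then Algorithm 1 with $\Phi=\frac12\|\cdot\|_p^2$ and $Q=Q^B$ converges strongly to $x^*$ whenever $F$ is $\nu$-H\"older on bounded sets and (A1), (A2) hold. This is true for all parameters and initial points.
\item[(ii)] Suppose that $\nu<2/p-1$. Then for every kernel, every rule of Fej\'er type and all parameters, there are such a problem and initial points from which Algorithm 1 converges to a non-solution.
\end{itemize}
\end{corollary}

\begin{example}[The hypotheses of \cite{ZL}]\label{ex:1d}
Let $E=\R$, $K=[-1,1]$ and
\[
\Phi(x)=x^2+\tfrac34|x|^{4/3},\qquad F(x)=1+\big(\min\{1,\max\{x,0\}\}\big)^{3/5}.
\]
Here $\rho=2$, and $h(x)=\Phi'(x)=2x+x^{1/3}$ is uniformly continuous on $\R$. The operator $F$ is monotone and uniformly continuous, $1\le F\le2$, and $\Omega=\Omega_D=\{-1\}$. Also, $|F(y)(y-q)|\ge\frac12|y-q|^2$ for all $y,q\in K$. So all the hypotheses of \cite[Theorem 4.5]{ZL} hold, including condition C5 at every point of $K$.

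Use the rule \eqref{eq:LY} with any $\mu\in(0,1)$ and any $\gamma,\psi,(\eta_k)$. Put $s_k=h(w_k)$. Start from $x_1=w_0>0$ with $s_1\le(b\gamma/16)^5$ and $\lambda_1\le s_1/4$. We show by induction that
\[
h(x_k),\,s_k\in(0,s_1],\qquad\lambda_k\le s_k/4.
\]
If this holds for $k$, then the projection is inactive, and both $h(y_k)=s_k-\lambda_kF(w_k)$ and $h(z_k)=s_k-\lambda_kF(y_k)$ lie in $[s_k/2,s_k)$. Hence $h(x_{k+1}),s_{k+1}\in(0,s_1]$ and $s_{k+1}\ge b\gamma s_k/2$. Since $0<y_k<w_k\le s_k^3$, the mean value theorem gives
\[
\lambda_{k+1}\le\tfrac53\mu w_k^{2/5}\le2s_k^{6/5}\le b\gamma s_k/8\le s_{k+1}/4.
\]
This completes the induction.

All the iterates are therefore positive, and the solution $-1$ is not even a cluster point. So Proposition 4.4 and Theorems 4.5 and 4.6 of \cite{ZL} are false as stated. The rule $Q^B$, on the other hand, solves this problem from any initial data. This follows from Theorem \ref{thm:upper}(i) with $\alpha=1/3$ and $\nu=3/5>1/2$.
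\end{example}

\section{Conclusion}\label{sec:con}

When $p(E)<2$, no kernel and no rule of Fej\'er type make Algorithm 1 converge to a solution for all $\nu$-H\"older pseudomonotone problems with growth at the solution if $\nu<2/p(E)-1$. In $L^p$, $1<p<2$, the squared norm with the rule $Q^B$ handles every larger exponent. Under (A1) and (A2), mere uniform continuity can be handled by leaving this class of rules, for instance through the stepsize floor of Remark \ref{rem:floor}. Three questions are not answered here.

\smallskip
(i) Does some kernel on $L^p$ reach the endpoint $\nu=2/p-1$?

\smallskip
(ii) The operator \eqref{eq:F} is a positive multiple of the gradient of a convex function. Does Theorem \ref{thm:lower} hold, for all kernels and parameters, with a monotone operator?

\smallskip
(iii) Is $2/p(E)-1$ the exact threshold in every space that carries a kernel? By Theorem \ref{thm:upper}, it is when kernels exist whose gradients have H\"older exponents arbitrarily close to $p(E)-1$.

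\end{document}
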